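\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Convergence of Q-learning for Stochastic $H_2/H_\infty$ Control: A Counterexample and a Short Proof for Large $\gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the convergence theorem of Jiang, Wang, Zhao and Shi for Q-learning in stochastic discrete-time $H_2/H_\infty$ control. The theorem is false as stated. We give a two-state system that meets its hypotheses and whose coupled Riccati equations have exactly one solution of the required kind, yet the learned gains oscillate forever. We then give a short proof of the theorem with one added hypothesis: for a stabilizable and exactly observable system, with sufficient excitation and exact expectations, the gains converge geometrically whenever the attenuation level $\gamma$ is large enough. For a positive definite state weight we also obtain an explicit sufficient condition, which holds for the F-16 example of the original paper.
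\end{abstract}

\section{Introduction}
Mixed $H_2/H_\infty$ control seeks a feedback that keeps the disturbance gain below a level $\gamma$ and uses the least output energy against the worst disturbance. Limebeer, Anderson and Hendel \cite{LAH} expressed these two aims as a nonzero-sum Nash game. Chen and Zhang \cite{CZ} carried the formulation over to It\^o systems, and Zhang, Huang and Xie \cite{ZHX} treated discrete-time systems with state- and disturbance-dependent noise. On an infinite horizon, the design reduces to coupled generalized algebraic Riccati equations (GAREs).

Reinforcement learning offers a way to solve such equations from data. Al-Tamimi, Lewis and Abu-Khalaf \cite{ALA} did this by Q-learning for the zero-sum $H_\infty$ game. Jiang, Wang, Zhao and Shi \cite{JWZS} proposed a version with two Q-functions for the stochastic mixed problem. Their main result \cite[Theorem 2]{JWZS} asserts that, under sufficient excitation, the learned policies converge to the $H_2/H_\infty$ solution. The argument is that the two sequences of value functions are monotone and bounded.

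Work on other nonzero-sum games suggests caution. Salizzoni et al.\ \cite{SHK,SHNK} observed numerically that Nash Riccati recursions can cycle or otherwise fail to converge. This is the closest precedent for our counterexample. On the positive side, Nortmann et al.\ \cite{NMSM} studied local convergence by linearization, and Huang et al.\ \cite{HYMM} proved convergence from zero for games with nonnegative costs, contractive open-loop dynamics and small input matrices. The latter result does not cover the mixed problem, in which one cost is indefinite. We know of no earlier correction or refutation of \cite[Theorem 2]{JWZS}.

Our starting aim was a simpler proof of that theorem. No proof at full strength is possible, because the statement is false. The positive results below are therefore weaker than the original claim. We establish the following.
\begin{itemize}
\item[1.] The algorithm can fail to converge even when the state weight is positive definite, the GAREs have a unique solution, and all iterates are well defined and bounded (Theorem \ref{thm:counter}). The proof needs only two estimates on a scalar map.
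\item[2.] Under the assumptions of \cite{JWZS}, convergence holds, at a geometric rate, for all sufficiently large $\gamma$ (Theorem \ref{thm:large}). One contraction argument replaces the four comparison lemmas of \cite{JWZS}.
\item[3.] When the state weight is positive definite, ``sufficiently large'' can be replaced by explicit inequalities (Theorem \ref{thm:explicit}). They hold for the F-16 model of \cite{JWZS} at the level $\gamma=1$ used there.
\end{itemize}
As in the convergence analysis of \cite{JWZS}, the expectations in the algorithm are evaluated exactly. No result of \cite{JWZS} is assumed.

Section II states the problem. Section III contains the counterexample and the convergence theorems, Section IV treats the aircraft model, and Section V concludes. The Appendix proves three standard lemmas and Theorem \ref{thm:explicit}.

{\em Notations}: Inequalities between symmetric matrices refer to the semidefinite order. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|a\|_M^2=a^TMa$. The space $l^2$ consists of the non-anticipative processes with $\|a\|_{l^2}^2=\sum_{k\ge0}E\|a_k\|^2<\infty$. The letter $c$ denotes a positive constant that may change from line to line.

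\section{Problem formulation and preliminary}
The system is
\begin{equation}\label{sys}
x_{k+1}=A_1x_k+B_1u_k+C_1v_k+(A_2x_k+C_2v_k)\omega_k,\qquad
y_k=\begin{bmatrix}Cx_k\\Du_k\end{bmatrix},\quad D^TD=I.
\end{equation}
The initial state is deterministic, and the scalars $\omega_k$ are independent with mean $0$ and variance $1$. The control $u_k$ and the disturbance $v_k$ are square-integrable functions of $\omega_0,\dots,\omega_{k-1}$. Put $Q=C^TC$. For feedbacks $v=K_1x$ and $u=K_2x$, write
\[
F=A_1+B_1K_2+C_1K_1,\qquad G=A_2+C_2K_1,\qquad \cA(X,K_1,K_2)=F^TXF+G^TXG.
\]
In closed loop, $E(x_{k+1}^TXx_{k+1})=E(x_k^T\cA(X,K_1,K_2)x_k)$.

\begin{definition}
A closed loop is asymptotically stable in the mean square (ASMS) if $E\|x_k\|^2\to0$ for every $x_0$. The control $u=K_2x$ is admissible if it gives an ASMS loop when $v=0$.
\end{definition}

\begin{definition}
System \eqref{sys} is exactly observable under $v=Lx$ if, with this disturbance and $u=0$, only $x_0=0$ gives $y_k=0$ almost surely for all $k$.
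\end{definition}

We keep the two standing assumptions of \cite{JWZS}.
\begin{assumption}\label{as1}
An admissible control exists.
\end{assumption}
\begin{assumption}\label{as2}
System \eqref{sys} is exactly observable under $v=0$.
\end{assumption}

For $\gamma>0$, the costs are
\[
J_1=\sum_{k\ge0}E\big(\gamma^2\|v_k\|^2-\|y_k\|^2\big),\qquad J_2=\sum_{k\ge0}E\|y_k\|^2 .
\]

\begin{problem}\label{prob}
Find gains $K_1,K_2$, generating inputs in $l^2$, such that
\begin{itemize}
\item[1)] $u=K_2x$ is admissible;
\item[2)] for $u=K_2x$ and $x_0=0$, the operator $\mathcal L:v\mapsto y$ on $l^2$ has norm less than $\gamma$;
\item[3)] for every $x_0$, the disturbance $v=K_1x$ minimizes $J_1$ over $l^2$ when $u=K_2x$, and the control $u=K_2x$ minimizes $J_2$ over $l^2$ when $v=K_1x$.
\end{itemize}
\end{problem}

The gains of a pair $P=(P_1,P_2)$ of symmetric matrices are defined by
\begin{equation}\label{gain}
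\gamma^2K_1+C_1^TP_1F+C_2^TP_1G=0,\qquad K_2+B_1^TP_2F=0.
\end{equation}
These equations are linear in $(K_1,K_2)$, with coefficient matrix
\begin{equation}\label{block}
\begin{bmatrix}\Delta_1&C_1^TP_1B_1\\B_1^TP_2C_1&\Delta_2\end{bmatrix},\qquad
\Delta_1=\gamma^2I+C_1^TP_1C_1+C_2^TP_1C_2,\quad \Delta_2=I+B_1^TP_2B_1 .
\end{equation}
Call $P$ \emph{regular} if this matrix is invertible and $\Delta_1,\Delta_2>0$. For regular $P$, define $T(P)=(P_1^+,P_2^+)$ by
\begin{equation}\label{map}
\begin{split}
P_1^+&=\cA(P_1,K_1,K_2)-Q-K_2^TK_2+\gamma^2K_1^TK_1,\\
P_2^+&=\cA(P_2,K_1,K_2)+Q+K_2^TK_2 .
\end{split}
\end{equation}
A \emph{solution of the GAREs} is a regular fixed point of $T$ with $P_1<0<P_2$. This is \cite[(3)--(6)]{JWZS} in closed-loop form, with the sign and rank conditions imposed there.

The following facts are standard in stochastic linear quadratic theory; compare \cite{ZHX}. Their proofs are in Section \ref{app:lemmas}.

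\begin{lemma}\label{lem:stab}
If $(K_1,K_2)$ gives an ASMS loop, then $\cA(\cdot,K_1,K_2)$ has spectral radius less than $1$. Moreover, the inputs $u=K_2x$, $v=K_1x+e$ give $\|x\|_{l^2}\le c(\|x_0\|+\|e\|_{l^2})$.
\end{lemma}

\begin{lemma}\label{lem:obs}
Exact observability under $v=Lx$ is an open condition on $L$. When it holds, every trajectory with $v=Lx$ and arbitrary $u$ satisfies $\|x\|_{l^2}^2\le cJ_2$.
\end{lemma}

\begin{lemma}\label{lem:ver}
Let Assumption \ref{as2} hold, and let $(K_1,K_2)$ be the gains of a solution of the GAREs. If \eqref{sys} is exactly observable under $v=K_1x$, which is automatic for $Q>0$, then these gains solve Problem \ref{prob}.
\end{lemma}

\section{Convergence of Q-learning for the stochastic $H_2/H_\infty$ problem}

\subsection{The Q-learning Iteration}
We first recall \cite[Algorithm 1]{JWZS}, run without its stopping rule. Let
\[
z_k=\begin{bmatrix}x_k\\u_k\\v_k\end{bmatrix},\qquad
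\Theta^{(i)}=\begin{bmatrix}I\\K_2^{(i)}\\K_1^{(i)}\end{bmatrix},\qquad
R_1=\diag(-Q,-I,\gamma^2I),\qquad R_2=\diag(Q,I,0).
\]
The algorithm starts from $H_1^{(0)}=H_2^{(0)}=0$ and arbitrary gains. At step $i$ it sets $P_j^{(i)}=\Theta^{(i)T}H_j^{(i)}\Theta^{(i)}$ and collects a batch of data, using the current feedbacks plus probing signals. It fits symmetric matrices $H_j^{(i+1)}$ by least squares to
\begin{equation}\label{fit}
z_k^TH_j^{(i+1)}z_k=z_k^TR_jz_k+E\big(x_{k+1}^TP_j^{(i)}x_{k+1}\mid z_k\big),\qquad j=1,2.
\end{equation}
The new gains solve
\begin{equation}\label{greedy}
\begin{bmatrix}0&0&I\end{bmatrix}H_1^{(i+1)}\Theta^{(i+1)}=0,\qquad
\begin{bmatrix}0&I&0\end{bmatrix}H_2^{(i+1)}\Theta^{(i+1)}=0.
\end{equation}
\emph{Sufficient excitation} means that every batch gives a regression of full column rank. Nothing below changes if one takes expectations of both sides of \eqref{fit} before fitting.

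The next lemma condenses \cite[Lemma 2 and Theorem 1]{JWZS}.

\begin{lemma}\label{lem:q}
Under sufficient excitation, if $P^{(i)}$ is regular, then $(K_1^{(i+1)},K_2^{(i+1)})$ are its gains and $P^{(i+1)}=T(P^{(i)})$. In particular, $P^{(0)}=(0,0)$ and $P^{(1)}=(-Q,Q)$.
\end{lemma}
\textbf{Proof}. Whatever inputs are applied, \eqref{fit} holds exactly with
\[
H_j^{(i+1)}=R_j+[A_1\ B_1\ C_1]^TP_j^{(i)}[A_1\ B_1\ C_1]+[A_2\ 0\ C_2]^TP_j^{(i)}[A_2\ 0\ C_2].
\]
By full rank, this is the least squares solution. Substituting it turns \eqref{greedy} into \eqref{gain}, and the definition of $P^{(i+1)}$ into \eqref{map}. $\blacksquare$

\subsection{A Counterexample}
The claim of \cite[Theorem 2]{JWZS} is that, under Assumptions \ref{as1} and \ref{as2} and sufficient excitation, the policies $K_1^{(i)}x$ and $K_2^{(i)}x$ converge to those given by the GAREs. That paper takes solvability of the GAREs for granted. The claim fails even if unique solvability and regularity of every iterate are added as hypotheses.

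\begin{theorem}\label{thm:counter}
Let $A_2=0$, $C_2=0$ and
\begin{equation}\label{example}
A_1=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad
C_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
Q=\begin{bmatrix}1&0\\0&r\end{bmatrix},\quad r=\frac1{611},\quad \gamma^2=\frac1{610}.
\end{equation}
\begin{itemize}
\item[1)] Assumptions \ref{as1} and \ref{as2} hold, and the system can be sufficiently excited.
\item[2)] The GAREs have exactly one solution. Its gains $K_1=[\,61\ \ 0\,]$ and $K_2=[\,-0.9\ \ 0\,]$ solve Problem \ref{prob}.
\item[3)] Under any sufficient excitation, the iterates $P^{(i)}$ are regular and bounded, but at the state $\xi=[\,1\ \ 0\,]^T$,
\[
\begin{array}{lll}
K_1^{(i)}\xi\ge122,\quad&K_2^{(i)}\xi\ge-0.8&\quad\text{for even } i\ge2,\\[2pt]
K_1^{(i)}\xi\le24.4,\quad&K_2^{(i)}\xi\le-0.96&\quad\text{for odd } i\ge3.
\end{array}
\]
Hence neither sequence of policies converges.
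\end{itemize}
\end{theorem}
\textbf{Proof}. 1) We have $A_1+B_1[\,-1\ \ 0\,]=0$ and $Q>0$, which gives both assumptions. Since $[B_1\ C_1]$ is invertible, the probing signals can move the state anywhere in one step. Every second vector $z_k$ can thus be prescribed, and twenty steps suffice to make the matrices $z_kz_k^T$ span the symmetric $4\times4$ matrices.

2) The second column of $A_1$ is zero. By \eqref{gain}, so are the second columns of $K_1$, $K_2$ and $F$, for every regular pair. Every value of $T$, and so every fixed point, therefore has the form
\[
P_1=-\diag(p,r),\qquad P_2=\diag(s-2,r).
\]
Such a pair is regular whenever $s>2$, because $\Delta_1=\gamma^2-r>0$, $\Delta_2=s-1+r>0$, and the matrix in \eqref{block} has determinant $\Delta_1\Delta_2+r^2$. Its gains and closed-loop matrix are
\begin{equation}\label{exgain}
K_1=\begin{bmatrix}\dfrac{610}{s}&0\end{bmatrix},\qquad
K_2=\begin{bmatrix}\dfrac1s-1&0\end{bmatrix},\qquad
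F=\frac1s\begin{bmatrix}1&0\\611&0\end{bmatrix}.
\end{equation}
Indeed, the two equations \eqref{gain} read $\frac1s-\frac1s=0$ and $(\frac1s-1)+\frac{s-2}s+\frac1s=0$. Now \eqref{map} gives $s^+-2=1+(1-\frac1s)^2+\frac{s-2+611}{s^2}$ and a similar formula for $p^+$. After simplification,
\begin{equation}\label{scalar}
s^+=f(s):=4-\frac1s+\frac{610}{s^2},\qquad
p^+=1+\Big(1-\frac1s\Big)^2+\frac{p+1}{s^2}.
\end{equation}
Since $s^2(s-f(s))=(s-10)(s^2+6s+61)$, the only solution of the GAREs is $s=10$, $p=182/99$. Lemma \ref{lem:ver} applies to it.

3) The map $f$ satisfies
\begin{equation}\label{swap}
\begin{split}
2<s\le5&\ \Longrightarrow\ f(s)>4-\tfrac12+\tfrac{610}{25}>25,\\
s\ge25&\ \Longrightarrow\ 2<f(s)<4+\tfrac{610}{625}<5.
\end{split}
\end{equation}
The iterate $P^{(1)}=(-Q,Q)$ has $s=3$ and $p=1$. By Lemma \ref{lem:q} and induction, $P^{(i)}$ is regular, with $2<s\le5$ for odd $i$ and $s\ge25$ for even $i\ge2$. By \eqref{scalar}, we also have $s<157$ and $1\le p\le3$ throughout. The gains at step $i$ are \eqref{exgain} evaluated at $P^{(i-1)}$, which gives the stated bounds. $\blacksquare$

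\begin{remark}
The error in \cite{JWZS} lies in its Lemma 4, which asserts that the iterated values are no larger than the costs of an arbitrary pair of policies. A Nash pair is optimal only against deviations by one player at a time. In \eqref{example}, $\xi^TP_2^{(2)}\xi=625/9$, whereas two steps with $u=v=0$ cost only $2+r$. The monotonicity deduced in \cite[Lemma 5]{JWZS} also fails, since $\xi^TP_2^{(3)}\xi<3$.
\end{remark}

\begin{remark}
The example has no noise, so sampling error plays no part in it. The failure persists with the noise matrix $A_2=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$. This leaves \eqref{exgain} unchanged and adds $r$ to both right-hand sides in \eqref{scalar}. The map $f+r$ still sends each of $(2,5]$ and $[25,\infty)$ into the other. It decreases on $[5,25]$, so it again has exactly one fixed point with $s>2$.
\end{remark}

\subsection{Convergence Analysis for Large $\gamma$}
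The original conclusion does hold once $\gamma$ is large. At $\gamma=\infty$ the iteration is ordinary linear quadratic value iteration, and convergence to an attracting fixed point survives a small perturbation. Perturbing from $\gamma=\infty$ is a familiar device for coupled Riccati equations; Mukaidani \cite{Muk}, for instance, analyzes Newton's method in this regime. Testing attraction by linearization is the approach of \cite{NMSM}.

\begin{theorem}\label{thm:large}
Let Assumptions \ref{as1} and \ref{as2} hold. There is a finite $\gamma_0$, depending only on system \eqref{sys}, such that for every $\gamma\ge\gamma_0$ and any sufficient excitation, the iterates $P^{(i)}$ are regular and converge geometrically to a solution of the GAREs. The learned gains converge geometrically to its gains, which solve Problem \ref{prob}.
\end{theorem}
\textbf{Proof}. Put $\varepsilon=\gamma^{-2}$ and write $T_\varepsilon$ for $T$. With $M=C_1^TP_1F+C_2^TP_1G$, the first equation of \eqref{gain} becomes $K_1=-\varepsilon M$, and the term $\gamma^2K_1^TK_1$ in \eqref{map} becomes $\varepsilon M^TM$. In this form the equations make sense at $\varepsilon=0$, where their coefficient matrix is block triangular with diagonal blocks $I$ and $\Delta_2$. Hence, near any point $(0,P)$ with $P_2\ge0$, the gains and $T_\varepsilon(P)$ are smooth in $(\varepsilon,P)$, and regularity holds for $\varepsilon>0$.

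\emph{Step 1: the orbit converges at $\varepsilon=0$.} Here $K_1=0$, and $T_0^i(0,0)=(-\Pi_i,\Pi_i)$ with
\[
\Pi_0=0,\qquad \Pi_{i+1}=\min_K\big[Q+K^TK+\cA(\Pi_i,0,K)\big].
\]
The right-hand side is order preserving in $\Pi_i$. So $\Pi_i$ is nondecreasing and stays below the cost matrix of an admissible control, which is finite by Lemma \ref{lem:stab}. Its limit satisfies $\Pi=Q+\bar K^T\bar K+\cA(\Pi,0,\bar K)$, where $\bar K$ is the minimizer at $\Pi$. Summing this identity along $u=\bar Kx$, $v=0$ gives $J_2\le x_0^T\Pi x_0$. By Lemma \ref{lem:obs}, $\Pi>0$ and $u=\bar Kx$ is admissible.

\emph{Step 2: the limit is attracting.} At $\bar P=(-\Pi,\Pi)$, the two components of \eqref{map}, viewed as functions of $K_2$, are $\mp[Q+K_2^TK_2+\cA(\Pi,0,K_2)]$. Both are stationary at $\bar K$. The variation of the gain therefore drops out of the derivative:
\[
DT_0(\bar P)(X_1,X_2)=\big(\cA(X_1,0,\bar K),\ \cA(X_2,0,\bar K)\big).
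\]
By Lemma \ref{lem:stab}, this operator has spectral radius less than $1$. Choose $\lambda<1$ and a norm $|\cdot|$ on pairs such that $|DT_0(\bar P)|<\lambda$.

\emph{Step 3: perturbation.} By continuity, there is a closed ball $\mathcal B$ about $\bar P$, of radius $\rho>0$, on which $P_1<0<P_2$, regularity holds and $|DT_\varepsilon|\le\lambda$, for all small $\varepsilon>0$. For small $\varepsilon$ we also have $|T_\varepsilon(\bar P)-\bar P|\le(1-\lambda)\rho$. Thus $T_\varepsilon$ is a contraction of $\mathcal B$ into itself.

By Step 1, we can fix $\ell$ with $T_0^\ell(0,0)$ in the interior of $\mathcal B$. For small $\varepsilon$, the first $\ell$ iterates of $T_\varepsilon$ are then regular and $T_\varepsilon^\ell(0,0)\in\mathcal B$. Lemma \ref{lem:q} and the contraction principle give geometric convergence of $P^{(i)}$ to a fixed point in $\mathcal B$. The gains are smooth on $\mathcal B$, so they converge geometrically too. Finally, $K_1=O(\varepsilon)$ uniformly on $\mathcal B$. For small $\varepsilon$, Lemma \ref{lem:obs} gives exact observability under $v=K_1x$, and Lemma \ref{lem:ver} applies. $\blacksquare$

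This argument gives no value for $\gamma_0$. When $Q>0$, the following independent result gives a sufficient condition that can be checked at a prescribed level.

\begin{theorem}\label{thm:explicit}
Let $Q>0$ and $\gamma>0$. Suppose that a gain $K$, a matrix $Z>0$ and numbers $h,w>0$ satisfy
\begin{align}
&w\big(1+2h^2(1+h)\big)<1,\label{c1}\\
&Q+(1-w)^{-2}\big[K^TK+\cA(Z,0,K)\big]\le Z\le(1+h^2)Q,\label{c2}\\
&C_1^TZC_1+C_2^TZC_2\le w\gamma^2I.\label{c3}
\end{align}
Then, under sufficient excitation, the conclusions of Theorem \ref{thm:large} hold at this $\gamma$.
\end{theorem}
\textbf{Proof}. See Section \ref{app:explicit}. $\blacksquare$

\section{Convergence for the F-16 aircraft autopilot}
The simulations in \cite{JWZS} use $Q=I$, $\gamma=1$ and
\[
A_1=\begin{bmatrix}0.906488&0.0816012&-0.0005\\0.0741349&0.90121&-0.000708383\\0&0&0.132655\end{bmatrix},\qquad
A_2=\begin{bmatrix}0.0072&0.0026&0.0001\\0.0041&0.0917&0.0072\\0&0&0.0505\end{bmatrix},
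\]
\[
B_1=\begin{bmatrix}-0.00150808\\-0.0096\\0.867345\end{bmatrix},\qquad
C_1=\begin{bmatrix}0.00951892\\0.00038373\\0\end{bmatrix},\qquad
C_2=\begin{bmatrix}0.00156\\0.00037\\0\end{bmatrix}.
\]
We apply Theorem \ref{thm:explicit} with
\[
K=0,\qquad h=6,\qquad w=\frac1{510},\qquad Z=\begin{bmatrix}19&16&0\\16&20&0\\0&0&2\end{bmatrix}.
\]
Condition \eqref{c1} reads $505/510<1$. The left side of \eqref{c3} is below $0.00191<w$. For \eqref{c2}, the row sums give $Z\le36I$, and $(1-w)^{-2}<1.004$. Direct multiplication gives, with an error below $0.001$ in each entry,
\[
Z-I-1.004\,(A_1^TZA_1+A_2^TZA_2)\approx
\begin{bmatrix}0.053&0.008&0.019\\0.008&0.025&0.008\\0.019&0.008&0.958\end{bmatrix}.
\]
Every symmetric matrix within that error is strictly diagonally dominant with positive diagonal, hence positive definite. So \eqref{c2} holds. With sufficient excitation and exact expectations, Q-learning for this model therefore converges geometrically to a solution of Problem \ref{prob}. This agrees with the experiments reported in \cite{JWZS}.

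\section{Conclusion}
Solvability of the stochastic $H_2/H_\infty$ problem does not imply convergence of the Q-learning algorithm of \cite{JWZS}, even when the GAREs have a unique solution. Under the original assumptions, the convergence theorem is valid for large $\gamma$, by perturbation from the linear quadratic case. For $Q>0$ we have also given an explicit sufficient condition. We have not determined the exact set of levels at which the iteration converges, nor the effect of replacing expectations by finite averages.

\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:stab}--\ref{lem:ver}}\label{app:lemmas}
\emph{Lemma \ref{lem:stab}.} Write $\cA$ for $\cA(\cdot,K_1,K_2)$. Since $E\|x_k\|^2=x_0^T\cA^k(I)x_0$, we have $\cA^k(I)\to0$. For symmetric $X$, $\pm\cA^k(X)\le\|X\|\cA^k(I)$. Hence $\cA^k\to0$, and its spectral radius is less than $1$. By superposition, there is $\mu\in(0,1)$ with
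\[
(E\|x_k\|^2)^{1/2}\le c\mu^k\|x_0\|+c\sum_{j<k}\mu^{k-1-j}(E\|e_j\|^2)^{1/2}.
\]
Young's convolution inequality gives the $l^2$ bound. $\blacksquare$

\emph{Lemma \ref{lem:obs}.} With $u=0$ and $v=Lx$, the output energy over $\ell$ steps is $x_0^TO_\ell x_0$, where $O_\ell=\sum_{j<\ell}\cA(\cdot,L,0)^j(Q)$. The kernels of the $O_\ell$ decrease. So exact observability is equivalent to $O_\ell>0$ for some $\ell$, which is an open condition on $L$. For general $u$, the state on the window $[k,k+\ell)$ is the free response from $x_k$ plus the response to the controls in that window. The triangle inequality gives
\[
E(x_k^TO_\ell x_k)\le c\sum_{j=k}^{k+\ell-1}E\big(\|Cx_j\|^2+\|u_j\|^2\big),
\]
with $c$ independent of $k$. Summing over $k$ proves the bound. $\blacksquare$

\emph{Lemma \ref{lem:ver}.} Completing squares with \eqref{gain} and $P=T(P)$, and summing over $k<t$, gives
\begin{align}
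\sum_{k<t}E\|y_k\|^2+E(x_t^TP_2x_t)&=x_0^TP_2x_0+\sum_{k<t}E\|u_k-K_2x_k\|_{\Delta_2}^2&&\text{if }v=K_1x,\label{sq2}\\
\sum_{k<t}E\big(\gamma^2\|v_k\|^2-\|y_k\|^2\big)+E(x_t^TP_1x_t)&=x_0^TP_1x_0+\sum_{k<t}E\|v_k-K_1x_k\|_{\Delta_1}^2&&\text{if }u=K_2x.\label{sq1}
\end{align}
Taking $u=K_2x$ in \eqref{sq2} gives $J_2\le x_0^TP_2x_0$. By Lemma \ref{lem:obs}, the loop $(K_1,K_2)$ is ASMS, with inputs in $l^2$. The same lemma makes the terminal term in \eqref{sq2} tend to zero for every $u$ with $J_2<\infty$. So $u=K_2x$ minimizes $J_2$.

Taking $v=0$ in \eqref{sq1} gives $J_2\le-x_0^TP_1x_0$. By Lemma \ref{lem:obs} with $L=0$, the control $u=K_2x$ is admissible. By Lemma \ref{lem:stab}, the terminal term in \eqref{sq1} then tends to zero for every $v\in l^2$. So $v=K_1x$ minimizes $J_1$.

Finally, let $x_0=0$, $v\in l^2$ and $e=v-K_1x$. Lemma \ref{lem:stab} gives $\|v\|_{l^2}\le c\|e\|_{l^2}$. By \eqref{sq1},
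\[
\gamma^2\|v\|_{l^2}^2-\|y\|_{l^2}^2\ge\lambda_{\min}(\Delta_1)\,c^{-2}\|v\|_{l^2}^2,
\]
and therefore $\|\mathcal L\|<\gamma$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}
We measure variations relative to $P_2$. This is the infinitesimal form of Thompson's metric, which is used for single Riccati equations in \cite{LL,GQ}. The idea of tracking $P_1+P_2$ comes from \cite[Lemma 7]{JWZS}. Put
\[
\sigma=wh^2,\qquad \tau=\frac w{1-w},\qquad \theta=\frac{h^2}{1+h^2},\qquad \lambda=\theta\big(1+2\tau(1+h)\big).
\]
Condition \eqref{c1} gives $w<1$, $\sigma<1$ and $\lambda<1$. The set
\[
\mathcal D=\{P:\ Q\le P_2\le Z,\ \ 0\le P_1+P_2\le\sigma P_2\}
\]
is compact and convex. It contains $P^{(1)}=(-Q,Q)$, and $P_1<0<P_2$ on it.

\emph{Step 1: regularity on $\mathcal D$.} Fix $P\in\mathcal D$. Let $\Lambda=\diag(P_2^{1/2},P_2^{1/2})$ and $\langle M\rangle=\Lambda^{-1}\diag(M,M)\Lambda^{-1}$, and set
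\[
\hat A=\Lambda\begin{bmatrix}A_1\\A_2\end{bmatrix},\qquad
\hat B=\Lambda\begin{bmatrix}B_1\\0\end{bmatrix},\qquad
\hat C=\gamma^{-1}\Lambda\begin{bmatrix}C_1\\C_2\end{bmatrix},\qquad
\Phi=\Lambda\begin{bmatrix}F\\G\end{bmatrix}.
\]
Then $\cA(M,K_1,K_2)=\Phi^T\langle M\rangle\Phi$. With $U=\hat BK_2$ and $V=\gamma\hat CK_1$, the gain equations become
\begin{equation}\label{norm}
\Phi=\hat A+U+V,\qquad K_2=-\hat B^T\langle P_2\rangle\Phi,\qquad \gamma K_1=-\hat C^T\langle P_1\rangle\Phi .
\end{equation}
Write $N=I+\hat B\hat B^T$, $W=\hat C\hat C^T$, $X=-\langle P_1\rangle$ and $S=I-X$. We have $\langle P_2\rangle=I$, $0\le S\le\sigma I$ and $\|X\|\le1$, and \eqref{c3} gives $\|W\|\le w$. Eliminating the gains from \eqref{norm} leaves
\begin{equation}\label{phi}
(N-WX)\Phi=\hat A.
\end{equation}
Since $N\ge I$ and $\|WX\|<1$, this equation, and hence \eqref{gain}, has exactly one solution. Also $\Delta_1\ge\gamma^2(1-w)I$ and $\Delta_2\ge I$. So $P$ is regular.

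\emph{Step 2: invariance of $\mathcal D$.} By \eqref{map} and \eqref{norm},
\[
P_2^+=Q+\Phi^TN\Phi,\qquad P_1^++P_2^+=\Phi^T(S+XWX)\Phi.
\]
Multiplying \eqref{phi} by $N^{-1/2}$ gives $(1-w)\|N^{1/2}\Phi x\|\le\|N^{-1/2}\hat Ax\|$ for every $x$. Moreover,
\[
\|N^{-1/2}\hat Ax\|^2=\min_u\big(\|u\|^2+\|\hat Ax+\hat Bu\|^2\big)\le x^T\big[K^TK+\cA(Z,0,K)\big]x.
\]
Thus \eqref{c2} gives $Q\le P_2^+\le Z\le(1+h^2)Q$, and so
\begin{equation}\label{theta}
\Phi^T\Phi\le P_2^+-Q\le\theta P_2^+.
\end{equation}
It follows that $0\le P_1^++P_2^+\le(\sigma+w)\theta P_2^+=\sigma P_2^+$. Hence $T(P)\in\mathcal D$.

\emph{Step 3: contraction.} For a variation $\delta P$, put $D_j=\langle\delta P_j\rangle$ and $d_j=\|D_j\|$, and define the norm $|\delta P|_P=d_1+hd_2$. Differentiating \eqref{norm}, with $\Lambda$ held fixed, gives
\[
\delta\Phi=\delta U+\delta V,\qquad \delta U=-(N-I)(D_2\Phi+\delta\Phi),\qquad \delta V=W(X\delta\Phi-D_1\Phi).
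\]
The first two relations yield
\[
\delta U=-(I-N^{-1})(D_2\Phi+\delta V),\qquad \delta\Phi=-(I-N^{-1})D_2\Phi+N^{-1}\delta V.
\]
Fix $x$ and let $\phi=\Phi x$. Since $0<N^{-1}\le I$, both $\|\delta Ux\|$ and $\|\delta\Phi x\|$ are at most $d_2\|\phi\|+\|\delta Vx\|$. Inserting this in the formula for $\delta V$, and using $\sigma<1$ and $\sigma(1+\tau)=\tau h^2$, we obtain
\begin{equation}\label{uv}
\|\delta Vx\|\le\tau(d_1+d_2)\|\phi\|,\qquad \sigma\|\delta Ux\|\le\tau(d_1+h^2d_2)\|\phi\|.
\end{equation}
By \eqref{gain}, the expression for $P_j^+$ in \eqref{map} is stationary in $K_j$. Since $K_2^T\delta K_2=-\Phi^T\delta U$, differentiating \eqref{map} gives
\[
x^T\delta P_1^+x=\phi^TD_1\phi+2\phi^TS\,\delta Ux,\qquad
x^T\delta P_2^+x=\phi^TD_2\phi+2\phi^T\delta Vx.
\]
Let $d_j^+=\|(P_2^+)^{-1/2}\delta P_j^+(P_2^+)^{-1/2}\|$. By \eqref{theta} and \eqref{uv},
\[
d_1^+\le\theta\big[d_1+2\tau(d_1+h^2d_2)\big],\qquad d_2^+\le\theta\big[d_2+2\tau(d_1+d_2)\big].
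\]
Adding $h$ times the second inequality to the first gives $|\delta P^+|_{T(P)}\le\lambda|\delta P|_P$.

The norms $|\cdot|_P$ are uniformly equivalent on $\mathcal D$, because $Q\le P_2\le Z$. By the chain rule and convexity, $T^i$ is therefore Lipschitz on $\mathcal D$ with constant $c\lambda^i$ in any fixed norm. Applying this to $P^{(1)}$ and $P^{(2)}$ shows that consecutive iterates differ by $O(\lambda^i)$. So $P^{(i)}$ converges geometrically to a fixed point in $\mathcal D$, which is a solution of the GAREs. The gains are smooth on $\mathcal D$, and Lemmas \ref{lem:ver} and \ref{lem:q} finish the proof. $\blacksquare$

\end{document}
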